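\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EMD}{\operatorname{EMD}}
\newcommand{\vol}{\operatorname{vol}}

\title{Uniform Convergence of Random Graph Embeddings Without Coverings:\\ From One Bad Pair to Many}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random graph embeddings (RGE) approximate a graph kernel built from the earth mover's distance. Wu et al.\ (KDD 2019) bound the approximation error uniformly over all pairs of graphs of bounded size. Their argument covers the node embedding space, builds a covering of the space of graphs, and takes a union bound over it. A complete argument of this kind must also cover the node weights. In this paper, we give a shorter proof that uses no covering. Pairs of embedded graphs lie in a convex set. If one pair has a large error, then so does every point in a copy of this set shrunk toward that pair, and Hoeffding's inequality makes so large a volume of errors unlikely. The proof recovers the original theorem with its exact constants and holds for arbitrary node weights.
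\end{abstract}

\section{Introduction}

Graph kernels bring kernel machines to data that have no natural vector form. Evaluating a kernel on every pair of graphs is expensive, so it is useful to have short feature vectors whose inner products approximate it. The \emph{Random Graph Embedding (RGE)} of Wu et al.~\cite{rge} obtains such vectors by comparing each graph with $R$ random graphs in the \emph{Earth Mover's Distance (EMD)}. Their main theorem concerns graphs with at most $M$ nodes embedded in $\R^d$. It says that order $dM/\epsilon^2$ random graphs, up to a logarithmic factor, give error at most $\epsilon$ on all pairs at once with high probability.

The proofs we know of this theorem and its close relatives \cite{d2ke,wme,rge} replace the input space by a finite covering. For graphs, this takes several steps. One bounds the covering number of a ball, assembles a covering of the space of graphs, and carries the estimate back from the covering to all pairs. Moreover, EMD depends on the weights of the nodes as well as their positions, and the covering in \cite{rge} does not account for the weights.

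To avoid these steps, we measure the \emph{volume} of the set of pairs with a large error. Its expectation is small by concentration at a single pair. By convexity, one bad pair forces it to be large. Markov's inequality then finishes the proof.

Our contributions are the following:
\begin{itemize}
\item We prove \cite[Theorem 1]{rge}, with the same constants and for all parameter values, without a covering, a packing, or a union bound. Beyond basic measure theory, we use only Hoeffding's inequality and the triangle inequality for EMD.
\item We treat positions and weights together, so the result holds for every weighting of the nodes. This also closes the gap concerning weights in the original argument.
\end{itemize}

\section{Related Work}

We first review existing convergence proofs for random features, and then identify the sources of the ideas used here.

\subsection{Convergence of Random Features}

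Rahimi and Recht \cite{rr} proved uniform convergence of random Fourier features by combining a covering, a Lipschitz estimate, and Hoeffding's inequality. Sriperumbudur and Szab\'o \cite{ss} obtained optimal rates in that setting with heavier tools from empirical process theory. D2KE \cite{d2ke} adapted the covering argument to kernels defined from a metric with a known covering number, and this was specialized to documents in \cite{wme} and to graphs in \cite{rge}. We keep from these works the observation that the features are Lipschitz by the triangle inequality.

A covering of finitely supported measures that does include the weights was given by Nguyen \cite[Lemma 4(a)]{nguyen}, who covers the atoms and the probability simplex separately. The standard transport estimate behind that construction, which charges separately for moving atoms and for changing weights, also appears in our Lemma~\ref{lem:lip}.

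\subsection{Bounding a Supremum by a Volume}

Two older ideas replace the covering. The first is to control the maximum of a random function by integrating over a set on which the function stays large. It goes back at least to Salem and Zygmund's work on random trigonometric polynomials \cite{sz}; see also \cite{kahane}. PAC-Bayesian bounds use integration in place of a union bound in a similar way \cite{vanerven}. The second idea is to find such a set by shrinking a convex domain toward a distinguished point, as Blum and Kalai \cite{bk} did in their analysis of universal portfolios. Neither device is new. Our contribution is to combine them on the joint space of node positions and weights to prove the RGE theorem.

\section{Weighted Node Embeddings and Earth Mover's Distance}

This section recalls the two ingredients of RGE and places all graphs in one convex set.

\subsection{Graphs as Points of a Convex Set}

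Fix integers $d,M\ge1$, and let $\X$ be a set of graphs with at most $M$ nodes. In \cite{rge}, node $i$ of a graph receives a position $u_i\in\R^d$ and a weight $t_i\ge0$. The weights are the degrees, normalized to sum to one. The position is the entrywise absolute value of the $i$th row of a matrix $U$ whose columns are orthonormal eigenvectors of the normalized Laplacian. Since $UU^T$ is an orthogonal projection, $\|u_i\|_2^2=(UU^T)_{ii}\le1$.

After adding nodes of weight zero at the origin, we may therefore regard every graph in $\X$ as a point of
\[
\CC=\Big\{(u_1,\dots,u_M;\,t)\ :\ u_i\in\R^d,\ \ \|u_i\|_2\le1,\ \ t_i\ge0,\ \ \sum_{i=1}^M t_i=1\Big\}.
\]
We use nothing else about the graphs. The set $\CC$ is a product of $M$ balls and a simplex. Hence the set of pairs $\K=\CC\times\CC$ is compact and convex, of dimension
\[
m=2(dM+M-1)\le 4dM.
\]
Let $\vol$ be Lebesgue measure on the affine hull of $\K$, normalized so that $\vol(\K)=1$. We use the norms
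\[
\|(u_1,\dots,u_M;t)\|=\max_i\|u_i\|_2+\|t\|_1,
\qquad
\|(G_x,G_y)\|=\|G_x\|+\|G_y\|.
\]
Every point of $\K$ has norm at most $4$, so $\K$ has diameter at most $8$.

\subsection{Transportation Between Weighted Node Sets}

Let $G=(u;t)$ and $G'=(u';t')$ be finite lists of points in $\R^d$ with probability weights. Then
\[
\EMD(G,G')=\min\Big\{\sum_{i,j}T_{ij}\|u_i-u'_j\|_2\ :\ T_{ij}\ge0,\ \ \sum_jT_{ij}=t_i,\ \ \sum_iT_{ij}=t'_j\Big\}.
\]
The ground distance is Euclidean, as in the convergence analysis of \cite{rge}. This is the $1$-Wasserstein distance between the corresponding probability measures. In particular, it ignores nodes of weight zero, is symmetric, and satisfies the triangle inequality \cite{rubner}.

\section{Uniform Convergence Using a Volume Argument}

We now define the kernel and its approximation, prove the convergence theorem, and compare the proof with the covering argument.

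\subsection{The Kernel and Its Random Features}

Fix $\gamma>0$. A random graph $G_\omega$ is a finite list of points in $\R^d$ with probability weights, drawn from an arbitrary distribution $p$. If $p$ is built from training data, those data are held fixed. For $z=(G_x,G_y)\in\K$, put
\[
f_\omega(z)=\exp\big(-\gamma\EMD(G_x,G_\omega)-\gamma\EMD(G_y,G_\omega)\big)\in[0,1].
\]
Given independent samples $G_{\omega_1},\dots,G_{\omega_R}$ from $p$, the exact kernel, the inner product of the embeddings, and the error are
\[
k(z)=\mathbb{E}f_\omega(z),\qquad
\tilde k(z)=\frac1R\sum_{r=1}^Rf_{\omega_r}(z),\qquad
\Delta_R(z)=k(z)-\tilde k(z).
\]
On $\X\times\X$ these are the definitions of \cite{rge}. The same formulas apply on all of $\K$, including points that come from no graph.

\subsection{Convergence of the Embedding}

The error is Lipschitz on $\K$, so a large error at one pair spreads to a set of substantial volume. The next two statements make this precise. Both hold for every outcome of the sampling, and each is proved in a few lines in Appendix~\ref{app}.

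\begin{lemma}\label{lem:lip}
For all $z,z'\in\K$, we have $|\Delta_R(z)-\Delta_R(z')|\le2\gamma\|z-z'\|$.
\end{lemma}

\begin{proposition}\label{prop:spread}
Let $\epsilon>0$ and $V=\vol\{z\in\K:|\Delta_R(z)|>\epsilon/2\}$. If $|\Delta_R(z_0)|>\epsilon$ for some $z_0\in\K$, then $V\ge(1+32\gamma/\epsilon)^{-m}$.
\end{proposition}

Taking the expectation of $V$ now gives the main theorem of \cite{rge}.\footnote{The function $f_\omega(z)$ is measurable in $\omega$ and continuous in $z$, hence jointly measurable. By continuity, the supremum below can be taken over a fixed countable dense subset of $\X\times\X$, so it is measurable too.}

\begin{theorem}\label{thm:main}
For all $\epsilon>0$ and $R\ge1$,
\[
P\Big\{\sup_{G_x,G_y\in\X}|\Delta_R(G_x,G_y)|\le\epsilon\Big\}
\ge1-2\Big(1+\frac{16\gamma}{\epsilon}\Big)^{2dM}\exp(-R\epsilon^2/8).
\]
In particular, for $0<\delta<1$, the supremum is at most $\epsilon$ with probability at least $1-\delta$ whenever
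\[
R\ge\frac{16dM}{\epsilon^2}\log\Big(1+\frac{16\gamma}{\epsilon}\Big)+\frac{8}{\epsilon^2}\log\frac2\delta .
\]
\end{theorem}

\begin{proof}
Hoeffding's inequality \cite{hoeffding} states that an average of $R$ independent $[0,1]$-valued variables differs from its mean by more than $s>0$ with probability at most $2e^{-2Rs^2}$. By Fubini's theorem,
\[
\mathbb{E}V=\int_\K P\{|\Delta_R(z)|>\epsilon/2\}\,d\vol(z)\le2e^{-R\epsilon^2/2}.
\]
Proposition~\ref{prop:spread} and Markov's inequality give
\begin{equation}\label{eq:tail}
P\Big\{\sup_{\X\times\X}|\Delta_R|>\epsilon\Big\}
\le P\Big\{V\ge\Big(1+\frac{32\gamma}{\epsilon}\Big)^{-m}\Big\}
\le2\Big(1+\frac{32\gamma}{\epsilon}\Big)^{m}e^{-R\epsilon^2/2}.
\end{equation}
To reach the stated form, put $q=(1+16\gamma/\epsilon)^{2dM}e^{-R\epsilon^2/8}$. Since $1+32\gamma/\epsilon\le(1+16\gamma/\epsilon)^2$ and $m\le4dM$, the right side of \eqref{eq:tail} is at most $2q^4$. The failure probability is therefore at most $\min\{1,2q^4\}\le2q$. Finally, the condition on $R$ is equivalent to $2q\le\delta$.
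\end{proof}

The proof allows $\X=\CC$, so the guarantee is uniform over all node weights as well. The intermediate bound \eqref{eq:tail} is also stronger than the stated one whenever the latter is nontrivial, because it replaces $2q$ by at most $2q^4$.

\subsection{Comparison with the Covering Argument}

Both proofs use a Lipschitz estimate and Hoeffding's inequality. The proof in \cite{rge} also quotes the covering number of the Euclidean ball, whose usual proof selects a maximal packing and compares volumes. It then constructs and counts a covering of $\X$, and sums over pairs of its elements. Our proof needs none of these objects. It uses Markov's inequality and the fact that scaling by $\lambda$ multiplies $m$-dimensional volume by $\lambda^m$.

The covering route also needs one more step than it is given in \cite{rge}. The proof of Lemma~1 there rounds each position and transports each node to its rounded copy. This plan is feasible only if the rounded graph keeps the original weights, but the count $(1+2/\epsilon)^{dM}$ records positions alone. One can repair the argument by covering the simplex too, as in \cite{nguyen}. In our proof the weights are coordinates of $\K$ like any others, and they require no further construction.

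\section{Conclusion and Future Work}

We have proved the uniform convergence theorem for RGE, with its original constants and arbitrary node weights, by bounding the expected volume of the set of badly approximated pairs. Two directions seem worth pursuing: i) determining whether the logarithmic factor in the number of random graphs is necessary; ii) finding the best dependence on $M$ when the random graphs have few nodes, a restriction that our proof does not use.

\appendix
\section{Proofs of Lemma \ref{lem:lip} and Proposition \ref{prop:spread}}\label{app}

\subsection{Proof of Lemma \ref{lem:lip}}

\begin{proof}
Let $G=(u;t)$ and $G'=(u';t')$ lie in $\CC$. For each $i$, send mass $\min(t_i,t'_i)$ from $u_i$ to $u'_i$. The remaining supply and the remaining demand each total $\frac12\|t-t'\|_1$. Match them in any way, at a cost of at most $2$ per unit. This plan shows that
\[
\EMD(G,G')\le\max_i\|u_i-u'_i\|_2+\|t-t'\|_1=\|G-G'\|.
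\]
By the triangle inequality, $G\mapsto\EMD(G,G_\omega)$ is thus $1$-Lipschitz on $\CC$. Since $s\mapsto e^{-\gamma s}$ is $\gamma$-Lipschitz on $[0,\infty)$, each $f_\omega$ is $\gamma$-Lipschitz on $\K$. So are the averages $k$ and $\tilde k$, and their difference is $2\gamma$-Lipschitz.
\end{proof}

\subsection{Proof of Proposition \ref{prop:spread}}

\begin{proof}
Put $\lambda=(1+32\gamma/\epsilon)^{-1}\in(0,1)$. The set $(1-\lambda)z_0+\lambda\K$ lies in $\K$ by convexity and has volume $\lambda^m$. Each of its points $z$ satisfies $\|z-z_0\|\le8\lambda$, because $\K$ has diameter at most $8$. By Lemma~\ref{lem:lip},
\[
|\Delta_R(z)|\ge|\Delta_R(z_0)|-16\gamma\lambda>\epsilon-\frac\epsilon2=\frac\epsilon2 .
\]
Hence $V\ge\lambda^m$.
\end{proof}

\end{document}
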